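# Recall times of alternating projection neural networks with bipolar libraries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oh, Marks and Sarr showed that an alternating projection neural network (APNN) recalls a bipolar library vector after finitely many iterations. With $L$ neurons and a library of proportional size, their bound is of order $\ln L$. We show that it is sharp for the worst library. For all but a vanishing fraction of libraries, we determine the true recall time to within an additive constant. It is of order $\ln\ln L$, both without relaxation and with the best relaxation. Nonlinear neurons with the same interconnects need only $\log^*L+O(1)$ iterations, and no network in a broad class does better. They also recall libraries with more vectors than there are clamped neurons, up to a capacity that we determine.

**Keywords.** Content-addressable memories; alternating projections; relaxation; exact recall; random matrices.

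## 1. Introduction

An *alternating projection neural network* stores $N$ library vectors in $L$ neurons by taking the orthogonal projection onto their span as its interconnect matrix [1, 2]. To recall a vector, $P$ neurons are clamped at its known entries and the other $Q=L-P$ float. For a bipolar ($\pm1$) library, the floating states only need to acquire the correct signs. Oh, Marks and Sarr [1, Lemma 2] proved that this has happened once the number of iterations exceeds

$$M_0=\frac{\ln Q}{2\ln(1/\|T_4\|)},\tag{1}$$

where $T_4$ contains the interconnects among the floating neurons. Their result requires $N\le P$.

We first show that (1) cannot be lowered by three iterations for every library. We then find the recall time of almost every library with $N\approx\alpha L$ and $P\approx pL$. In the table, $\lambda,\rho<1$ and $\alpha_*(p)>p$ are explicit, and $\log^*L$ is the number of logarithms needed to bring $L$ down to at most 1. Each entry is both an upper and a lower bound.

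| Network | Load | Iterations for exact recall |
|---|---|---|
| No relaxation | $\alpha<p$ | $\dfrac{\ln\ln L-\frac32\ln\ln\ln L}{2\ln(1/\lambda)}+O(1)$ |
| Best relaxation | $\alpha<p$ | $\dfrac{\ln\ln L}{\ln(1/\rho)}+O(1)$ |
| Best nonlinear neurons | $\alpha<\alpha_*(p)$ | $\log^*L+O(1)$ |

Projection interconnects also appear in [3, 4]. For the Hebbian network, Komlós and Paturi [5] obtained recall in $O(\log\log L)$ steps, with adversarial errors but with only $O(L/\log L)$ stored vectors.

Our nonlinear recursion is an instance of orthogonal, or vector, approximate message passing [6, 7], and $\alpha_*$ is the threshold of its state evolution. For a fixed number of iterations, the universality of such recursions is studied in [8, 9] and their optimality in [10, 11]. Lemma D.2 adapts the orthogonalization argument of [10]. Growing numbers of iterations are treated in [12] for rotationally invariant matrices and in [13] for matrices with independent entries. An upper bound of $\log^*$ type occurs in community detection [14]. Choosing relaxation parameters from a limiting spectral measure is the idea of [15, 16].

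Our contribution is the matching iteration counts at which every bit of every stored vector becomes correct. The interconnect matrix here has dependent entries, is not rotationally invariant, and depends on the vector being recalled. The proofs combine conditioning as in [7], leave-one-out estimates as in [13], and Lindeberg's replacement method [17].

## 2. Preliminaries

### 2.1. Synchronous operation

Let $F=[f_1|\cdots|f_N]$ be the library matrix and $T$ the projection onto its column space. Neurons $1,\dots,P$ are clamped. The indices $P$ and $Q$ denote the clamped and floating parts of a vector or of $F$, and $T_4$ is the floating block of $T$.

For a library vector $f$, the operator $\eta$ resets the clamped states to $f^P$. Starting from the *cue* $s(0)=(f^P,0)$, the relaxed APNN is

$$s(M)=\theta(M)\,\eta Ts(M-1)+[1-\theta(M)]\,s(M-1).$$

The unrelaxed network has $\theta\equiv1$. Since $Tf=f$,

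$$f^Q-s^Q(M)=R(T_4)f^Q,\qquad R(x)=\prod_{k=1}^M[1-\theta(k)(1-x)].\tag{2}$$

We say that $f$ is *recalled at step $M$* if $\operatorname{sign}s(M)=f$, where $\operatorname{sign}0=0$.

### 2.2. Local networks

More generally, let each neuron respond to its cue and to all the inputs it has received:

$$x_t(i)=\varphi_t\big(s_i(0);\,y_1(i),\dots,y_{t-1}(i)\big),\qquad y_t=Tx_t.\tag{3}$$

After $M$ multiplications by $T$, the output is $x_{M+1}$. The functions $\varphi_t$ may depend on $L$ but not on the library. We require them to be $\Lambda$-Lipschitz in the inputs and bounded by $\Lambda$ at zero input, with $\Lambda\ge1$.

A sequence of such networks is *admissible* if $M$ and $\ln\Lambda$ are at most $(\ln L)^{o(1)}$. It *recalls* $f$ if $x_{M+1}=f$. This includes a final sign decision with margin $1/\Lambda$.

### 2.3. Library model

Fix $\alpha,p\in(0,1)$, and put

$$N=\lfloor\alpha L\rfloor,\quad P=\lfloor pL\rfloor,\quad q=1-p,\quad \kappa=\frac{1-\alpha}{\alpha},\quad \nu=\sqrt{\alpha(1-\alpha)}.$$

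Except in Proposition 1, the entries of $F$ are independent uniform signs. *With high probability* means with probability at least $1-L^{-2}$ for all large $L$. The constants in the theorems depend only on $\alpha$ and $p$.

## 3. Recall properties

### 3.1. Convergence

#### 3.1.1. The worst library

A substantial improvement of (1) must exclude some libraries.

**Proposition 1.** *For arbitrarily large $Q$ there is a bipolar library with $\|T_4\|<0.6$ for which the unrelaxed APNN does not recall $f_1$ at any step $M\le M_0-3$.*

#### 3.1.2. Almost every library

For $\alpha<p$, define

$$\lambda=\Big(\sqrt{\alpha p}+\sqrt{(1-\alpha)q}\Big)^2<1,\qquad M_1=\frac{\ln\ln L-\frac32\ln\ln\ln L}{2\ln(1/\lambda)}.$$

**Theorem 1.** *Let $\alpha<p$. There is a constant $C$ such that, with high probability, the unrelaxed APNN recalls every library vector at every step $M\ge M_1+C$, and recalls none at any step $M\le M_1-C$.*

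Both results are proved in Appendix C.

### 3.2. Relaxation methods

Put

$$\rho=\frac{\alpha q}{(1-\alpha)p},\qquad d=\alpha p+(1-\alpha)q,\qquad g=\nu\sqrt{pq},\qquad M_2=\frac{\ln\ln L}{\ln(1/\rho)}.$$

Let $J$ be the symmetric tridiagonal matrix, indexed from 0, with diagonal $(d+\alpha q,d,d,\dots)$ and all adjacent entries equal to $g$.

**Theorem 2.** *Let $\alpha<p$. There is a constant $C$ such that the following hold with high probability.*

1. *Let $M=\lceil M_2+C\rceil$ and $\theta(k)=1/(1-z_k)$, where $z_1,\dots,z_M$ are the eigenvalues of the leading $M\times M$ block of $J$. Then every library vector is recalled at step $M$.*
2. *No real polynomial $R$ with $R(1)=1$ and degree at most $M_2-C$ gives recall of any library vector in (2).*

The proof is in Appendix C. In part 2 the polynomial may depend on the library and on the target. The bound therefore covers all the relaxation methods in [1], including per-step minimization, as well as conjugate gradients.

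For example, when $\alpha=\frac14$ and $p=\frac12$, relaxation reduces the coefficient of $\ln\ln L$ from about $7.2$ to about $0.91$.

### 3.3. Nonlinear neurons

For a standard normal $Z$, let

$$m(\gamma)=1-\mathbb E\tanh^2(\gamma+\sqrt\gamma Z).$$

This is the minimum mean square error in estimating a uniform sign in Gaussian noise at signal-to-noise ratio $\gamma$. Define

$$\Phi(\gamma)=\kappa\Big[\frac1{q\,m(\gamma)}-1-\gamma\Big],\qquad \gamma_0=0,\quad\gamma_t=\Phi(\gamma_{t-1}),$$

$$\alpha_*(p)=1-\max_{\gamma\ge0}\frac{q\gamma\, m(\gamma)}{1-q\,m(\gamma)}.$$

Let $\operatorname{clip}$ denote truncation to $[-1,1]$.

**Algorithm**

1. Set $h_0=0$. Let $t_*$ be the first index with $\gamma_{t_*}\ge(\ln\ln L)^2$.
2. For $t=1,\dots,t_*$, calculate
$$x_t=\frac{\eta\tanh h_{t-1}}{q\,m(\gamma_{t-1})}-h_{t-1},\qquad h_t=\frac1\alpha Tx_t-x_t.$$
3. Set $z=\eta\operatorname{clip}h_{t_*}$ and output $\eta\operatorname{clip}\big[2(Tz-\alpha z)/(1-\alpha)\big]$.

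**Theorem 3.** *There are constants $C,c>0$ with the following properties.*

1. *If $\alpha<\alpha_*(p)$, the algorithm is an admissible network with $M\le\log^*L+C$. With high probability it recalls every library vector.*
2. *For any $\alpha$, an admissible network with $M\le\log^*L-C$ recalls no library vector, with high probability.*
3. *If $\alpha\ge\alpha_*(p)$, any admissible network has $\|x_{M+1}-f\|^2\ge cL$ for every library vector $f$, with high probability.*

*Moreover, $\alpha_*(p)>p$ for all $p$, and $\alpha_*(p)\sim(9/2)^{1/3}p^{2/3}$ as $p\to0$.*

Thus the gain over the capacity $N\le P$ of [1] is unbounded as the clamped fraction decreases. The proof is in Appendix D.

## 4. Conclusion

The bound (1) describes the worst bipolar library, while a typical library is recalled in exponentially fewer iterations. Relaxation changes the coefficient of $\ln\ln L$ but cannot change the order. Nonlinear neurons reduce the count to $\log^*L$ and raise the capacity, with no change to the interconnects. These results are asymptotic, and we have not estimated the additive constants.

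# Appendices

## A. General lemmas

### A.1. Conventions

By symmetry and a union bound, it suffices to treat $f=f_1$ with failure probability at most $L^{-3}$. A quantity is *negligible* if it is $O(L^{-D})$ for every $D$. An event holds *w.o.p.* (with overwhelming probability) if its failure probability is negligible. All such estimates are uniform in the indices involved.

Fix $\ell=(\ln L)^{o(1)}$ with $\ell\ge(\ln\ln L)^3$, large enough to bound $M$ and $\ln\Lambda$. The letter $K$ denotes a quantity $\exp(\ell^C)$, where $C$ may change from line to line. Thus $K=L^{o(1)}$, and $K^\ell$ is again of this form. All networks below have $M\le\ell$ and $\Lambda\le K$, so that

$$\Gamma:=(1+\Lambda)^{M+1}\le K.$$

For the analysis, neuron $i$ carries a *label*

$$\omega_i=\big(f(i),\,1_{i>P},\,\xi_1(i),\dots,\xi_M(i)\big),$$

where the $\xi_t(i)$ are additional independent signs. In this appendix its activation may depend on $i$ and $\omega_i$. At zero input we require only the vector bound $\|\varphi_t(0)\|\le\Lambda\sqrt L$.

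A *hybrid* library has first column $f$ and independent remaining entries, each either a sign or a standard normal. In the *Gaussian library* all the remaining entries are normal. We use two standard facts.

- An $L\times N$ matrix with independent, symmetric, uniformly subgaussian entries of variance one, and with $N/L\le1-c$, has all singular values in $[c'\sqrt L,C\sqrt L]$ except with exponentially small probability [18]. This applies to hybrids, also with one row deleted, and to $F_P$ when $\alpha<p$.
- If $x$ is independent of a row or column $r$ of a hybrid, then $|r\cdot x|\le C\|x\|\ln L$ w.o.p.

Both conclusions persist, simultaneously, when one specified entry is given any value in $[-\ln L,\ln L]$.

### A.2. Stability

**Lemma A.1.** *For any orthogonal projection $T$, the run (3) satisfies $\|x_t\|\le\Gamma\sqrt L$. Suppose that $x'_t=\varphi_t(y'_1,\dots,y'_{t-1})$ and $\|y'_t-Tx'_t\|\le\varepsilon$ for all $t$. Then $\sum_t\|y_t-y'_t\|$ and each $\|x_t-x'_t\|$ are at most $\Gamma\varepsilon$.*

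**Proof.** Put $A_t=\sum_{k\le t}\|y_k-y'_k\|$. Then $\|x_t-x'_t\|\le\Lambda A_{t-1}$ and $A_t\le(1+\Lambda)A_{t-1}+\varepsilon$. The norm bound follows in the same way from $\|y_t\|\le\|x_t\|\le\Lambda\sqrt L+\Lambda\sum_{k<t}\|y_k\|$. □

### A.3. Removing a row or a column

Fix a hybrid, a row $j$ and a column $n\ge2$. Let $F'$ be $F$ with its $j$th row $r$ replaced by zero. Primes will denote the corresponding projection and run. Put

$$G'=F'^{\mathrm T}F',\qquad v=F'G'^{-1}r.$$

The column space of $F$ is the orthogonal complement of $e_j-v$ in $\operatorname{col}F'\oplus\mathbb Re_j$. Hence

$$T=T'+e_je_j^{\mathrm T}-\frac{(e_j-v)(e_j-v)^{\mathrm T}}{1+\|v\|^2},\qquad \|(T-T')x\|\le2|x(j)|+|v\cdot x|.\tag{4}$$

Suppose the coordinates $x(i)$, $i\ne j$, are determined by $F'$ and the $\xi$'s. Since $v\cdot x=r\cdot G'^{-1}F'^{\mathrm T}x$, we have w.o.p.

$$|v\cdot x|\le C\|x\|L^{-1/2}\ln L.\tag{5}$$

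Next let $T^\circ$ project onto the columns other than $f_n$. Put

$$w=(I-T^\circ)f_n,\quad \hat w=w/\|w\|,\quad b=(I-T^\circ)e_j,\quad [x]=|\hat w\cdot x|+|b\cdot x|.$$

Note that $[x]\le2\|x\|$. Write $\partial$ for differentiation with respect to $F_{jn}$.

**Lemma A.2.** *Suppose the activations of neuron $j$ are bounded by $\Lambda$ at zero input. Then w.o.p., for all values $|F_{jn}|\le\ln L$:*

1. $\sum_t\|y_t-y'_t\|\le C\Gamma^2\ln L$;
2. $|x_t(j)|+|y_t(j)|+[x_t]\le K$ *for $t\le M$*;
3. $|x^{\mathrm T}(\partial^kT)\tilde x|\le CL^{-k/2}[x][\tilde x]$ *for all vectors $x,\tilde x$ and $1\le k\le4$.*

**Proof.** Neuron $j$ is disconnected in the primed run. Thus $y'_t(j)=0$, $|x'_t(j)|\le\Lambda$, and (5) applies to $x'_t$. By (4), Lemma A.1 applies with $\varepsilon=C\Gamma\ln L$. This gives part 1 and the bounds on $x_t(j)$ and $y_t(j)$.

We have $T=T^\circ+\hat w\hat w^{\mathrm T}$ and $\|w\|\ge c\sqrt L$. The run $x_t^\circ$ made with $T^\circ$ is independent of $f_n$, so $|\hat w\cdot x_t^\circ|\le K$. Lemma A.1 gives $\|x_t-x_t^\circ\|\le K$, whence $|\hat w\cdot x_t|\le K$. The identity

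$$b\cdot x_t=x_t(j)-y_t(j)+\hat w(j)\,\hat w\cdot x_t$$

completes part 2.

Increasing $F_{jn}$ by $h\|w\|$ replaces $\hat w\hat w^{\mathrm T}$ by $(\hat w+hb)(\hat w+hb)^{\mathrm T}/\|\hat w+hb\|^2$. Differentiating at $h=0$ gives part 3. □

### A.4. Comparison of libraries

**Lemma A.3.** *Let $\Psi$ be a real function of the library and the labels. Let $0\le B_j\le L^{1/100}$ and $\sum_jB_j\le L^{3/4}$. Suppose that for every hybrid, every $j$ and every $n\ge2$, w.o.p.*

$$|\partial^k\Psi|\le B_jL^{-k/2}\qquad(1\le k\le4,\ |F_{jn}|\le\ln L).$$

*Then, with $\varepsilon=L^{-1/100}$ and any $\tau$,*

$$\Pr\nolimits_{\rm sign}(\Psi>\tau+\varepsilon\ln L)\le2\Pr\nolimits_{\rm Gauss}(\Psi>\tau)+\text{negligible}.$$

**Proof.** Let $p_k$ be the maximum over hybrids of $\Pr(\Psi>\tau+k\varepsilon)$. Choose a smooth $\chi:\mathbb R\to[0,1]$ that vanishes below $\tau+(k+\frac12)\varepsilon$, equals 1 above $\tau+(k+1)\varepsilon$, and has $l$th derivative $O(\varepsilon^{-l})$.

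Change one entry $F_{jn}$ from a normal to a sign, conditioning on everything else. On the event in the hypothesis, $\Psi$ varies by less than $\varepsilon/2$ over $|F_{jn}|\le\ln L$. So $\chi(\Psi)$ vanishes on this interval unless $\Psi>\tau+k\varepsilon$ throughout it. The latter event has probability at most $2p_k$.

The two laws share their first three moments, and the normal tail beyond $\ln L$ is negligible. By Taylor's theorem, $\mathbb E\chi(\Psi)$ therefore changes by at most

$$C\varepsilon^{-4}B_j(1+B_j)^3L^{-2}p_k+\text{negligible}.$$

Summing along a path from the Gaussian library to any hybrid gives

$$p_{k+1}\le\Pr\nolimits_{\rm Gauss}(\Psi>\tau)+L^{-1/6}p_k+\text{negligible}.$$

Iterate this $\lfloor\ln L\rfloor$ times. □

## B. A scalar model of one neuron

Now let the activations depend on $i$ only through $\omega_i$. Let $\omega$ be a random label with independent components, floating with probability $q$. In this model $f$ denotes its first component. Let $Z_1,Z_2,\dots$ be independent standard normals, independent of $\omega$.

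We construct an orthonormal sequence $f,E_1,Z_1,E_2,Z_2,\dots$ of random variables. Given $Y_1,\dots,Y_{t-1}$, set

$$X_t=\varphi_t(\omega;Y_1,\dots,Y_{t-1}).$$

Write the component of $X_t$ orthogonal to $f,E_1,Z_1,\dots,E_{t-1},Z_{t-1}$ as $\sigma_tE_t$, with $\mathbb EE_t^2=1$. We will check that $\sigma_t>0$ in each application. Set $Y_t=\mathcal TX_t$, where $\mathcal T$ is the orthogonal projection defined by

$$\mathcal Tf=f,\qquad \mathcal TE_k=\alpha E_k+\nu Z_k,\qquad\mathcal TZ_k=\nu E_k+(1-\alpha)Z_k.\tag{6}$$

A bar denotes the vector of $L$ independent copies of a scalar variable, the $i$th copy using the label $\omega_i$.

**Lemma B.1.** *Suppose $\sigma_t\ge1/K$ for $t\le M$.*

1. *The Gaussian library can be coupled with the copies so that $\|y_t-\bar Y_t\|\le K$ for all $t$, w.o.p.*
2. *Let $\psi(\omega;\cdot)$ be $K$-Lipschitz and bounded by $K$ at zero. For the sign library, w.o.p.*
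$$\Big|\frac1L\sum_i\psi(\omega_i;y_1(i),\dots,y_M(i))-\mathbb E\psi(\omega;Y_1,\dots,Y_M)\Big|\le L^{-1/200}.$$

**Proof.** *Part 1.* As in Lemma A.1, $X_t$ and $Y_t$ have $L^2$ norms at most $\Gamma$. Their coefficients in the orthonormal sequence are therefore at most $\Gamma$.

Together with the Lipschitz bound and $\sigma_t\ge1/K$, this shows that the largest subgaussian norm in the sequence grows by at most one fixed factor $K$ per step. All these norms are thus at most $K$. By Bernstein's inequality, the Gram matrix of $f,\bar E_1,\bar Z_1,\dots$, divided by $L$, is w.o.p. within $KL^{-1/2}$ of the identity. Hence the Gram–Schmidt unit vectors $\hat e_t,\hat z_t$ of this sequence are within $KL^{-1/2}$ of $\bar E_t/\sqrt L$ and $\bar Z_t/\sqrt L$.

We construct the coupling in order of $t$. Given the labels, $T$ fixes $f$ and is a uniformly random projection of rank $N-1$ on $f^\perp$. Suppose its action has been revealed on the invariant subspace spanned by $f$ and $\hat e_k,\hat z_k$, $k<t$. By rotational invariance, it is conditionally a uniform projection of rank $N-t$ on the complement, which has dimension $L-2t+1$.

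The vector $\hat e_t$ is already determined; if its Gram–Schmidt residual vanishes, choose any unit vector in the complement. Then

$$T\hat e_t=\beta_t\hat e_t+\sqrt{\beta_t(1-\beta_t)}\,\hat z_t,$$

where $\beta_t\sim\operatorname{Beta}\big(\frac{N-t}2,\frac{L-N-t+1}2\big)$ and $\hat z_t$ is an independent uniform unit vector orthogonal to the preceding ones. Realize $\hat z_t$ as the normalized projection of a fresh normal vector $\bar Z_t$. Since $T^2=T$, the new plane is invariant, and on it $T$ projects onto $\sqrt{\beta_t}\hat e_t+\sqrt{1-\beta_t}\hat z_t$.

W.o.p. $|\beta_t-\alpha|\le KL^{-1/2}$ for all $t$. Comparison with (6) gives $\|\bar Y_t-T\bar X_t\|\le K$, and Lemma A.1 proves part 1.

*Part 2.* For the Gaussian library, part 1 and subgaussian concentration give the estimate with error $KL^{-1/2}$.

Convolve $\psi$ and the $\varphi_t$, in their inputs, with a Gaussian kernel of width $\delta=L^{-1/100}$. By Lemma A.1 this changes the empirical average by at most $K\delta$, for every library. The smoothed functions have $k$th derivatives bounded by $K\delta^{1-k}$.

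On the event of Lemma A.2, the smoothed run satisfies

$$\|\partial^kx_t\|+\|\partial^ky_t\|\le K\delta^{1-k}L^{-k/2}\qquad(1\le k\le4).\tag{7}$$

To see this, use induction on $k$. Lemma A.2 gives $\|\partial^lT\|\le CL^{-l/2}$ and $\|(\partial^kT)x_t\|\le KL^{-k/2}$. Also, the Euclidean norm of an entrywise product is at most the product of the norms. The product and chain rules now give

$$\|\partial^kx_t\|+\|\partial^ky_t\|\le K\sum_{l<t}\|\partial^ky_l\|+K\delta^{1-k}L^{-k/2},$$

and iteration in $t$ proves (7).

By (7), the chain rule and Cauchy–Schwarz, the smoothed average satisfies the hypothesis of Lemma A.3 with $B_j=K\delta^{-3}L^{-1/2}$. Apply that lemma to the average and to its negative. The total error is at most $KL^{-1/100}\le L^{-1/200}$. □

## C. Proofs for the linear network

### C.1. Proof of Proposition 1

Let $H$ be a Kronecker power, of order $n=4^k$, of the $4\times4$ matrix $\mathbf1\mathbf1^{\mathrm T}-2I$. It is bipolar, $H^{\mathrm T}H=nI$, and its column sums equal $\sqrt n$.

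For each row $y$ of $H$, give $F$ two clamped rows $(1,\pm y)$ and one floating row $(1,y)$. Add a last floating row $r=(1,\dots,1)$. Then $Q=n+1$ and $F_P^{\mathrm T}F_P=2nI$.

On the plane spanned by $e_1$ and $(0,\mathbf1)/\sqrt n$, the matrix $F_Q^{\mathrm T}F_Q$ acts as

$$\begin{pmatrix}n+1&n+\sqrt n\\ n+\sqrt n&2n\end{pmatrix}.$$

On the orthogonal complement it acts as $nI$. Therefore $A=(F^{\mathrm T}F)^{-1}F_Q^{\mathrm T}F_Q$ has eigenvalue $1/3$ on the complement and eigenvalues

$$\lambda_\pm\to\frac{3\pm\sqrt5}{7\pm\sqrt5}$$

on the plane. These limits are about $0.567$ and $0.160$. The nonzero eigenvalues of $T_4$ are those of $A$, so $\|T_4\|=\lambda_+$.

Since $T_4^MF_Q=F_QA^M$, the error at the last neuron is

$$r^{\mathrm T}A^Me_1=\sqrt n\,(a_+\lambda_+^M+a_-\lambda_-^M),\qquad a_\pm\to\pm1/\sqrt5.$$

For large $n$ and all $M\ge1$, this is at least $\frac14\sqrt Q\lambda_+^M$. That exceeds 1 when $M\le M_0-3$, so the state is negative while the stored bit is $+1$. At $M=0$ the state is zero. □

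### C.2. A tridiagonal representation

For the rest of this appendix $\alpha<p$. Let $W=(T-\alpha I)/\nu$. Let $\Delta$ be diagonal, with entries $\sqrt{p/q}$ at floating neurons and $-\sqrt{q/p}$ at clamped ones. Define

$$u_0=f,\qquad u_k=W\Delta u_{k-1}.$$

**Lemma C.1.** *For a polynomial $R$, put $a=R(J)e_0$. Then*

$$R(T_4)f^Q=\sum_ka_ku_k^Q,\qquad\sum_ka_k\rho^{-k/2}=R(1).$$

**Proof.** The projection onto the floating coordinates is $D=qI+\sqrt{pq}\,\Delta$. Thus

$$TDu_k=\alpha Du_k+q\nu Wu_k+gu_{k+1}.$$

We have $\nu Wu_0=(1-\alpha)u_0$. From $\nu W^2=\nu I+(1-2\alpha)W$ we also get

$$\nu Wu_k=\nu\Delta u_{k-1}+(1-2\alpha)u_k\qquad(k\ge1).$$

Restricting to the floating neurons gives $T_4u_k^Q=\sum_lJ_{lk}u_l^Q$, which proves the first identity.

Since $g\sqrt\rho=\alpha q$ and $g/\sqrt\rho=(1-\alpha)p$, the sequence $(\rho^{-k/2})_{k\ge0}$ is fixed by $J$. This proves the second. □

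Put $M_*=\lceil(\ln\ln L)^2\rceil$. For $a=(a_1,\dots,a_{M_*})$, write

$$\zeta_a(i)=f(i)\sum_{k\ge1}a_ku_k(i).$$

**Lemma C.2.**

1. *For a fixed unit vector $a$, $\max_{i>P}|\zeta_a(i)|\le C\sqrt{\ln L}$ with probability at least $1-L^{-5}$.*
2. *W.o.p., $\max_{i>P}\zeta_a(i)\ge\frac1{40}\sqrt{\ln L}$ for all unit vectors $a$ simultaneously.*

**Proof.** Consider the network $x_k=\Delta u_{k-1}$, $u_k=(y_k-\alpha x_k)/\nu$, which has $\Lambda\le C^{M_*}$. In its scalar model, $\Delta$ has mean zero and variance one, and is independent of $f$ and the $Z_k$. By induction, $\sigma_k=1$, $E_1=\Delta f$, $E_k=\Delta Z_{k-1}$ for $k\ge2$, and $u_k$ corresponds to $Z_k$.

*Part 1.* For the Gaussian library, Lemma B.1 gives $\|\sum a_ku_k\|\le2\sqrt L$ w.o.p. Given $f$, the law of $\sum a_ku_k^Q$ is invariant under orthogonal maps fixing $f^Q$. Its component along $f^Q$ thus has bounded entries, and the remaining component has a uniform direction. Concentration on the sphere gives $|\zeta_a(i)|\le C\sqrt{\ln L}$ except with probability $L^{-8}$.

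We transfer this bound by Lemma A.3. For $1\le l\le4$, differentiate $e_i^{\mathrm T}(W\Delta)^kf$ a total of $l$ times. This produces at most $M_*^4$ terms. By Lemma A.2(3), each is at most

$$KL^{-l/2}\,[(\Delta W)^{k_1}e_i]\,[\Delta u_{k_2}]$$

for some $k_1,k_2<M_*$. The last factor is at most $K$ by Lemma A.2(2).

If $j\ne i$, apply the same lemma to the network $x_1=\sqrt Le_i$, $x_{t+1}=\Delta(y_t-\alpha x_t)/\nu$. Its activations at neuron $j$ vanish at zero input, so $[(\Delta W)^{k_1}e_i]\le KL^{-1/2}$. If $j=i$, this factor is at most $K$ by the norm bound.

Lemma A.3 therefore applies to $\pm\zeta_a(i)$, with $B_i=K$ and $B_j=KL^{-1/2}$ for $j\ne i$. A union bound over $i$ finishes part 1.

*Part 2.* For fixed $a$, apply Lemma B.1 to $\psi=1_{\rm floating}\,\big(\zeta_a-\frac1{20}\sqrt{\ln L}\big)_+$. In the scalar model $\zeta_a$ is standard normal and independent of the floating indicator. Hence

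$$\mathbb E\psi=L^{-1/800+o(1)}>L^{-1/200}.$$

So w.o.p. some floating neuron has $\zeta_a(i)>\frac1{20}\sqrt{\ln L}$.

By Lemma A.2, all $|u_k(i)|\le K$ w.o.p. It is therefore enough to take a union bound over a $1/K$-net of the unit sphere. Such a net needs at most $(3K)^{M_*}=L^{o(1)}$ points. □

### C.3. Proof of Theorem 1

The polynomials $\pi_k$ of degree $k$ with $\pi_k(J)e_0=e_k$ are, by their three-term recurrence,

$$\pi_k(d+2g\cos\vartheta)=\frac{\sin(k+1)\vartheta-\sqrt\rho\,\sin k\vartheta}{\sin\vartheta}.$$

They are the Bernstein–Szegő orthonormal polynomials [19, §2.6] for the weight in the following formula:

$$(J^k)_{00}=\frac2\pi\int_0^\pi(d+2g\cos\vartheta)^k\frac{\sin^2\vartheta\,d\vartheta}{1-2\sqrt\rho\cos\vartheta+\rho}.$$

Here $d-2g\ge0$ and $d+2g=\lambda$. Laplace's method gives $(J^k)_{00}\asymp\lambda^kk^{-3/2}$ for $k\ge1$.

Let $1\le M\le M_*$ and write $J^Me_0=(a_0,a)$. By Lemma C.1,

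$$f(i)s_i(M)=1-a_0-\zeta_a(i)\qquad(i>P).$$

We have $a_0=(J^M)_{00}\ge0$ and $a_M=g^M\ne0$. Consequently

$$\|a\|^2=(J^{2M})_{00}-a_0^2\asymp\lambda^{2M}M^{-3/2},\qquad a_0\le C\|a\|.$$

By Lemma C.2, recall succeeds when $\lambda^{2M}M^{-3/2}\ln L$ is below a small constant and fails when it is above a large constant. This quantity is of order one at $M=M_1$, and each step multiplies it by at most $\lambda^2$. This proves the theorem for $M\le M_*$.

It remains to show that recall persists. Remove a floating row $j$ as in Appendix A. The singular value bounds for $F_P$ and $F$ give $\|T_4\|,\|T'_4\|\le1-c$.

Let $\tilde f$ be $f^Q$ with coordinate $j$ set to zero. Every $(T'_4)^k\tilde f$ vanishes at $j$. By (4) and (5), w.o.p. for all $k\le\ln^2L$,

$$\|(T_4-T'_4)(T'_4)^k\tilde f\|\le C(1-c)^k\ln L.$$

Telescoping $T_4^M-(T'_4)^M$ gives

$$|(T_4^Mf^Q)(j)|\le(1-c)^M+CM(1-c)^{M-1}\ln L<1$$

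for $M_*\le M\le\ln^2L$. For larger $M$, the whole error vector has norm at most $(1-c)^M\sqrt Q<1$. □

### C.4. Proof of Theorem 2

The $z_k$ are the zeros of $\pi_M$, and they are at most $\lambda<1$. Lemma C.1 gives $\pi_M(1)=\rho^{-M/2}$. The schedule in part 1 therefore has $R=\rho^{M/2}\pi_M$, and its error is $\rho^{M/2}u_M^Q$. By Lemma C.2(1), every entry of the error is $O(\rho^{M/2}\sqrt{\ln L})$. This is less than 1 in absolute value if the constant in the theorem is large.

For part 2, write $R(J)e_0=(a_0,a)$. Lemma C.1 and $R(1)=1$ show that $f(i)$ times the state of floating neuron $i$ equals

$$\sum_{k=1}^Ma_k\rho^{-k/2}-\zeta_a(i),$$

where $M$ is the degree of $R$. By Cauchy–Schwarz and Lemma C.2(2), at some floating neuron this is at most

$$\|a\|\Big[\frac{\rho^{-M/2}}{\sqrt{1-\rho}}-\frac{\sqrt{\ln L}}{40}\Big].$$

This is nonpositive for $M\le M_2-C$. □

## D. Proofs for nonlinear neurons

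### D.1. The scalar recursion

**Lemma D.1.** *The function $m$ is decreasing, $\Phi$ is increasing, and*

$$e^{-3\gamma-1}\le m(\gamma)\le2e^{-\gamma/2}.\tag{8}$$

*If $\alpha\ge\alpha_*$, then $(\gamma_t)$ is bounded. If $\alpha<\alpha_*$, then $\gamma_t-\gamma_{t-1}\ge c>0$, and $\gamma_t$ first reaches $x\ge1$ at $t=\log^*x+O(1)$. The last sentence of Theorem 3 also holds.*

**Proof.** The lower bound in (8) follows from $\operatorname{sech}^2x\ge e^{-2|x|}$ and Jensen's inequality. The upper bound follows by using the sign of the observation as an estimator.

The derivative of the minimum mean square error is minus the expected squared posterior variance [20]. Thus $m'\le-m^2$, and $\Phi'\ge\kappa(1/q-1)>0$.

Rearranging the definition of $\alpha_*$ shows that $\Phi(\gamma)>\gamma$ for all $\gamma\ge0$ exactly when $\alpha<\alpha_*$. In that case $\Phi(\gamma)-\gamma$ is bounded away from zero, since it tends to infinity. Otherwise, any point with $\Phi(\gamma)\le\gamma$ bounds the sequence.

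For large $\gamma$, (8) gives $e^{\gamma/3}\le\Phi(\gamma)\le e^{4\gamma}$. Hence $\Phi(\gamma)/6\ge e^{\gamma/6}$ and $8\Phi(\gamma)\le e^{8\gamma}$, which gives the $\log^*$ count.

Linear estimation gives $m(\gamma)\le1/(1+\gamma)$, strictly for $\gamma>0$. The expression maximized in $\alpha_*$ is therefore at most $q\gamma/(p+\gamma)<q$. The maximum is attained, by (8), so $\alpha_*>p$.

Finally, put $\delta(\gamma)=1-(1+\gamma)m(\gamma)$. Then

$$\alpha_*=\min_{\gamma\ge0}\frac{p+q\delta(\gamma)}{p+q(1-m(\gamma))}.$$

Expanding $\tanh^2$ gives $m=1-\gamma+\gamma^2-\frac53\gamma^3+O(\gamma^4)$, so $\delta\sim\frac23\gamma^3$. Outside any neighborhood of zero, $\delta$ is bounded below by a positive constant.

The choice $\gamma=p^{1/3}$ shows that the minimum tends to zero with $p$. Hence the minimizer satisfies $\gamma\to0$ and $\gamma/p\to\infty$. In this range the ratio is asymptotic to $p/\gamma+\frac23\gamma^2$, whose minimum is $(9/2)^{1/3}p^{2/3}$. □

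### D.2. The information available to a neuron

Consider a scalar model with $\sigma_t>0$ whose activations use the label only through the cue and the signs $\xi$. Given numbers $\mu_k$, put

$$U_k=E_k+\mu_kf,\qquad O_k=Z_k+\sqrt\kappa\,\mu_kf,$$

$$S_t=\kappa\sum_{k\le t}\mu_k^2,\qquad H_t=\sqrt\kappa\sum_{k\le t}\mu_kO_k.$$

Let $\mathcal F_t$ be generated by the cue, $\xi$ and $O_1,\dots,O_t$. The $O_k$ are observations of $f$ in independent Gaussian noise. Therefore

$$\mathbb E[f\mid\mathcal F_t]=\eta\tanh H_t,$$

with mean square error $q\,m(S_t)$.

**Lemma D.2.** *The $\mu_t$ can be chosen successively so that $U_t$ is $\mathcal F_{t-1}$-measurable, $Y_t$ is $\mathcal F_t$-measurable, and*

$$X_t\in\mathcal V_t:=\operatorname{span}(U_1,\dots,U_t,O_1,\dots,O_{t-1}).$$

*Moreover, $S_t\le\gamma_t$.*

**Proof.** By construction, $X_t-\sigma_tE_t$ is a combination of $f$ and the $U_k,O_k$ with $k<t$. Define $\mu_t$ so that the coefficient of $f$ is $\sigma_t\mu_t$. Then $X_t-\sigma_tU_t$ is a combination of the earlier $U_k,O_k$.

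By induction these variables and $X_t$ are $\mathcal F_{t-1}$-measurable, so $U_t$ is too. From (6),

$$\mathcal TU_k=\alpha U_k+\nu O_k,\qquad\mathcal TO_k=\nu U_k+(1-\alpha)O_k.\tag{9}$$

Thus $Y_t=\mathcal TX_t$ is $\mathcal F_t$-measurable.

By orthonormality, the best estimator of $f$ in $\mathcal V_t$ and its mean square error are

$$\frac{\sum_{k\le t}\mu_kU_k+H_{t-1}}{1+S_t/\kappa+S_{t-1}}\qquad\text{and}\qquad\frac1{1+S_t/\kappa+S_{t-1}}.\tag{10}$$

This estimator is $\mathcal F_{t-1}$-measurable, so its error is at least $q\,m(S_{t-1})$. Equivalently, $S_t\le\Phi(S_{t-1})$. Monotonicity of $\Phi$ completes the proof. □

### D.3. Proof of Theorem 3, parts 2 and 3

Given an admissible network, add $\varepsilon\xi_t$ to $\varphi_t$ for $t\le M$, where $\varepsilon=1/(\Gamma\ln^2L)$. By Lemma A.1 the output moves by at most $\sqrt L/\ln^2L$. Since $\xi_t$ is centered and has not been used before step $t$, the new scalar model has $\sigma_t\ge\varepsilon\ge1/K$.

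Its output is $\mathcal F_M$-measurable. Lemma D.2 therefore gives

$$\mathbb E(f-\operatorname{clip}X_{M+1})^2\ge q\,m(\gamma_M).$$

Apply Lemma B.1 to this squared error. Clipping cannot increase the error, so the original network satisfies, w.o.p.,

$$L^{-1}\|x_{M+1}-f\|^2\ge q\,m(\gamma_M)-1/\ln L.\tag{11}$$

If $M\le\log^*L-C$, Lemma D.1 gives $\gamma_M\le\frac14\ln\ln L$. By (8), the right side of (11) is then positive. If $\alpha\ge\alpha_*$, then $\gamma_M$ is bounded, and the right side is at least a positive constant. □

### D.4. Proof of Theorem 3, part 1

**Admissibility.** Lemma D.1 gives $t_*\le\log^*L+C$. With $\gamma=\gamma_{t_*}$, we have

$$(\ln\ln L)^2\le\gamma\le e^{4(\ln\ln L)^2}.$$

Every gain $1/(q\,m(\gamma_{t-1}))=1+\gamma_t/\kappa+\gamma_{t-1}$ is at most $C\gamma$. Hence $\Lambda\le(C\gamma)^{t_*+1}$, and the network is admissible. Furthermore,

$$\Gamma\le\exp(Ct_*^2\ln\gamma)=e^{o(\gamma)}.\tag{12}$$

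**The scalar model.** We show by induction that $\sigma_t\ge c$, that $S_t=\gamma_t$, and that $h_t$ corresponds to $H_t$. Assume this up to $t-1$. Then

$$X_t=\frac{\mathbb E[f\mid\mathcal F_{t-1}]}{q\,m(\gamma_{t-1})}-H_{t-1}.$$

Suppose $\sigma_t=0$. Then the posterior mean is a combination of $f$ and the $U_k,O_k$ with $k<t$. The coefficient of $f$ must vanish, because $f$ is not $\mathcal F_{t-1}$-measurable. The posterior mean is thus the best linear estimator from these $U_k,O_k$, and

$$q\,m(\gamma_{t-1})=\frac1{1+\gamma_{t-1}/\kappa+\gamma_{t-1}}.$$

This says $\Phi(\gamma_{t-1})=\gamma_{t-1}$, contrary to Lemma D.1.

So $\sigma_t>0$, and the posterior mean lies in $\mathcal V_t$. It must coincide with the estimator (10). Comparing errors gives $S_t=\gamma_t$, and comparing the estimators gives $X_t=\sum_{k\le t}\mu_kU_k$. It follows that

$$\sigma_t=\mu_t=\sqrt{(\gamma_t-\gamma_{t-1})/\kappa}\ge c.$$

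By (9), $\mathcal TX_t/\alpha-X_t=H_t$. This completes the induction.

Write $h=h_{t_*}$. The variable $fH_{t_*}$ is normal with mean and variance $\gamma$. Lemma B.1, applied to $\min\{1,(3-fh)_+\}$, gives w.o.p.

$$\#\{i:f(i)h(i)<2\}\le\varepsilon_0L,\qquad\varepsilon_0=e^{-\gamma/4}+L^{-1/200}.\tag{13}$$

**The last iteration.** Fix a floating neuron $j$. Let $h'$ and $z'=\eta\operatorname{clip}h'$ be computed with row $j$ removed. By Lemma A.2,

$$\|z-z'\|\le\|h-h'\|\le d_*:=C\Gamma^3\ln L.$$

By (12), $d_*\ln L$ is both $e^{o(\gamma)}$ and $L^{o(1)}$. Consequently

$$d_*\ln L\,\sqrt{\varepsilon_0+d_*^2/L}\to0.\tag{14}$$

Decompose

$$v\cdot z=v\cdot f+v\cdot(z'-f)+v\cdot(z-z').$$

The first term is $r\cdot e_1=f(j)$. By (13), $\|z'-f\|\le2\sqrt{\varepsilon_0L}+d_*$. The second term is therefore $o(1)$ by (5) and (14).

For the third term, consider a neuron outside the set in (13). There $z(i)\ne z'(i)$ forces $|h(i)-h'(i)|>1$. Hence $z-z'$ has at most $\varepsilon_0L+d_*^2$ nonzero entries. Applying (5) to the coordinate vectors gives $\|v\|_\infty\le CL^{-1/2}\ln L$. Cauchy–Schwarz and (14) show that the third term is also $o(1)$.

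Now (4) yields

$$(Tz)(j)=T_{jj}z(j)+(1-T_{jj})\big(f(j)+o(1)\big),\qquad T_{jj}=\frac{\|v\|^2}{1+\|v\|^2}.$$

The matrix $G'^{-1}$ is independent of $r$ and has norm $O(1/L)$. The Hanson–Wright inequality and the rank-one inversion formula give, w.o.p.,

$$\|v\|^2=r^{\mathrm T}G'^{-1}r=\operatorname{tr}G'^{-1}+o(1)=\operatorname{tr}(F^{\mathrm T}F)^{-1}+o(1).$$

This holds for every row, so all diagonal entries of $T$ agree to within $o(1)$. Their sum is $N$, and hence $T_{jj}=\alpha+o(1)$.

We conclude that, w.o.p. and at every floating neuron,

$$\frac{2(Tz-\alpha z)(j)}{1-\alpha}=2f(j)+o(1).$$

Clipping and clamping return exactly $f$, after $t_*+1$ multiplications by $T$. □
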